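\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}[1]{\mathbb{I}[#1]}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPd}{\mathcal{P}_{\mathrm{dom}}}
\newcommand{\tstd}{\hat{\tau}^{\mathrm{std}}}
\newcommand{\tad}{\hat{\tau}^{\mathrm{ad}}}
\newcommand{\tplus}{\hat{\tau}^{+}}
\newcommand{\tg}{\hat{\tau}^{\mathrm{g}}}
\newcommand{\Cstd}{\hat{C}^{\mathrm{std}}}
\newcommand{\Cg}{\hat{C}^{\mathrm{g}}}
\newcommand{\cov}{\mathrm{cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

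\title{The Price of Optimism in Noise-Adaptive Conformal Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets calibrated on noisy labels are often too large. Optimistic calibration shrinks them when the data suggest so and never enlarges them, but its known guarantee assumes that the standard sets over-cover by a margin of order $\sqrt{\log n/n}$, where $n$ is the calibration sample size. We determine what can be achieved without this margin, for a fixed, known and invertible noise matrix $T\neq I$. The existing optimistic rule can under-cover by order $1/\sqrt n$. If $(n+1)\alpha$ is an integer, where $\alpha$ is the miscoverage level, a rule that never enlarges the standard set and is valid whenever the noise is conservative cannot shrink that set at all. For the other sample sizes, with $\alpha$ rational and the diagonal of $T$ positive, the smallest worst-case over-coverage of such rules is $(\sigma+o(1))\sqrt{\log n/n}$, where $\sigma^2>0$ is the value of an explicit linear program. Rules that may enlarge the set achieve $\mathcal{O}(1/\sqrt n)$. We also obtain the sharp asymptotic trade-off when a small margin, or a small probability of enlarging the set, is allowed. The lower bounds hold for arbitrary randomized rules, and they are attained by adding a preliminary test to the existing one.
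\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Split conformal prediction \citep{vovk} turns the scores of a classifier into prediction sets that cover a new label with probability at least $1-\alpha$. If the calibration labels are noisy, this guarantee applies to a new noisy label. The clean label is typically covered more often than necessary \citep{einbinder}, so the sets are larger than they need to be.

\citet{bortolotti} use a known label transition matrix to remove this excess. Their adaptive method has valid marginal coverage and over-covers by only $\mathcal{O}(1/\sqrt n)$. Because it includes a finite-sample correction, however, it sometimes returns larger sets than the standard method. They therefore also propose an \emph{optimistic} rule, Adaptive+, which reports the smaller of the two sets. This is the version they apply to real data. It appears to offer three properties at once: valid coverage, over-coverage of order $1/\sqrt n$, and sets that are never larger than the standard ones.

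Their Proposition~A2 establishes validity, up to a negligible term, if the noise inflates the coverage of the standard method by a margin of order $\sqrt{\log n/n}$. The usual assumption on the classifier implies only that the inflation is nonnegative. It is natural to ask whether the margin can be removed, either by a better proof or by a better rule. We show that it cannot be removed for free, and we compute the cost.

\subsection{Main Contributions and Related Work}

Throughout, the transition matrix $T\neq I$ is fixed, known and invertible. We first show that Adaptive+, with any correction of order $1/\sqrt n$, under-covers by order $1/\sqrt n$ for some distributions under which both of its ingredients are valid (Theorem~\ref{thm:under}).

Our main results concern all rules. We allow the analyst to assume a margin $\mu\geq0$, and we allow the rule to leave the standard set with probability $\beta\geq0$. Let $r_n<1/(n+1)$ be the over-coverage that the standard method gains by rounding its rank up. The answer depends on these three quantities only through
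\[
\gamma_n=\log\frac{1}{\sqrt n\,(r_n+\mu+\beta)}.
\]
If $T$ has a positive diagonal and $1\ll\gamma_n\ll n$, the minimax over-coverage of valid rules is
\begin{equation}\label{eq:intro}
(\sigma+o(1))\sqrt{2\gamma_n/n},
\end{equation}
for an explicit constant $\sigma=\sigma(T,\alpha)>0$ (Corollary~\ref{cor:main}). This value is a sharp threshold. There are distributions with inflation just below it under which every valid rule coincides with the standard method, except with probability $o(1/\sqrt n)$ (Theorem~\ref{thm:lower}). For every distribution with inflation just above it, or larger, a simple valid rule removes all but $\mathcal{O}(1/\sqrt n)$ of the excess (Theorem~\ref{thm:upper}). In the extreme case $r_n=\mu=\beta=0$, no improvement is possible under any distribution with continuous scores (Theorem~\ref{thm:rigid}).

The closest earlier works are \citet{bortolotti} and \citet{sesia}, who introduced optimistic calibration and analyzed it under margin conditions. Other corrections for known label noise are due to \citet{clarkson} and \citet{penso}. The latter characterize, for uniform noise, the samples on which their noise-aware threshold lies below the standard one. It is well understood that selecting the smallest of several conformal sets can reduce coverage; \citet{yang} and \citet{liang} bound or repair this loss in model selection. We are not aware of an earlier lower bound for rules that must stay inside the standard set.

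The form of~\eqref{eq:intro} has precedents in estimation theory, where performing very well at one parameter value costs a logarithmic factor nearby \citep{bickel,lepski,brownlow}. Our lower bound is a change-of-measure argument in that tradition, and our upper bound uses the classical idea of a preliminary test. Two further arguments are needed to obtain the constant. The lower bound must use validity at two distributions to constrain the rule at a third. The upper bound must work without smoothness, when the inflation can change appreciably over the range of the random standard threshold.

\section{Methods}

\subsection{Problem Statement and Notation}

Let $(X_i,Y_i,\tY_i)$, $i\in[n+1]$, be i.i.d., with clean labels $Y_i\in[K]$ and noisy labels $\tY_i\in[K]$, where $K\geq2$. The classifier enters calibration only through its non-conformity scores. We therefore identify $X$ with its score vector $(\hat s(X,1),\dots,\hat s(X,K))\in[0,1]^K$, and write $\mathcal{C}(x,t)=\{k:\hat s(x,k)\leq t\}$. Let $\cP$ be the set of laws $P$ of $(X,Y)$ under which each $\hat s(X,k)$ has a continuous distribution.

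\begin{assumption}\label{ass:noise}
$\PP[\tY=j\mid X,Y=l]=T_{jl}$ for a known invertible matrix $T\neq I$.
\end{assumption}

This assumption holds throughout. We write $W=T^{-1}$, whose columns sum to one, and $M=\|W\|_1$, where $\|\cdot\|_1$ is the largest absolute column sum. Some of our upper bounds also require that every label has a chance of being reported correctly.

\begin{assumption}\label{ass:diag}
$L:=1/\min_k T_{kk}$ is finite.
\end{assumption}

A \emph{rule} $\hat C$ is any measurable map from $(X_i,\tY_i)_{i\in[n]}$, the test point $X_{n+1}$, and independent randomness to subsets of $[K]$. It may depend on $T$, $\alpha$ and $n$, and it need not threshold the scores. Its marginal coverage is $\cov_P(\hat C)=\PP[Y_{n+1}\in\hat C]$. We fix $\alpha\in(0,1)$ and write $q=1-\alpha$.

\subsection{Relevant Technical Background}

Let $F$ and $\tF$ be the distribution functions of $\hat s(X,Y)$ and $\hat s(X,\tY)$. Their difference $\Delta=F-\tF$ is the \emph{coverage inflation factor}. We denote its value at the relevant quantile by
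\[
\Delta_\alpha(P)=\Delta(t_\alpha),\qquad t_\alpha=\inf\{t:\tF(t)\geq q\}.
\]

Let $S_{(1)}<\dots<S_{(n)}$ be the ordered values of $S_i=\hat s(X_i,\tY_i)$. Put $m=\lceil(n+1)q\rceil$, and assume $m\leq n$. The standard method reports $\Cstd=\mathcal{C}(X_{n+1},\tstd)$ with $\tstd=S_{(m)}$. Since $U:=\tF(\tstd)$ has the $\mathrm{Beta}(m,n+1-m)$ distribution,
\begin{equation}\label{eq:std}
\cov_P(\Cstd)=q+r_n+\EE[\Delta(\tstd)],\qquad r_n:=\frac{m}{n+1}-q .
\end{equation}
Note that $(n+1)r_n$ is the fractional part of $(n+1)\alpha$.

We call the noise \emph{conservative} if $\Delta\geq0$ on $[0,1]$. The standard method is then valid. Because
\begin{equation}\label{eq:gaps}
\Delta(t)=\sum_{k\neq l}T_{lk}\,\Delta_{kl}(t),\qquad
\Delta_{kl}(t):=\PP[\hat s(X,k)\leq t,Y=k]-\PP[\hat s(X,l)\leq t,Y=k],
\end{equation}
the noise is conservative under the \emph{dominance condition} that $\Delta_{kl}\geq0$ for all $k\neq l$. This condition says that, within each class, the true label has the stochastically smallest score; see Corollary~A1 of \citet{bortolotti}.

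For $A\subseteq[K]$ and $j\in[K]$, define
\begin{equation}\label{eq:g}
g(A,j)=\sum_{k\in A}W_{kj}-\I{j\in A},\qquad g_t(X,\tY)=g(\mathcal{C}(X,t),\tY).
\end{equation}
Since $\EE[W_{k\tY}\mid X,Y]=\I{Y=k}$, the average $\hat\Delta(t)=n^{-1}\sum_{i=1}^n g_t(X_i,\tY_i)$ is unbiased for $\Delta(t)$. If $\hat F$ is the empirical distribution function of the $S_i$, then $\hat F_0=\hat F+\hat\Delta$ is unbiased for $F$. Given a correction $\delta=\delta(n)\geq0$, the adaptive and optimistic thresholds of \citet{bortolotti} are
\[
\tad=\min\big(\{S_{(i)}:\hat F_0(S_{(i)})\geq q+\delta\}\cup\{1\}\big),\qquad \tplus=\min\{\tstd,\tad\}.
\]
Adaptive+ is the rule $\hat C^+=\mathcal{C}(X_{n+1},\tplus)$.

We fix a deterministic sequence $\bar\delta(n)=\mathcal{O}(1/\sqrt n)$ such that $\EE[\sup_t(\hat F_0-F)(t)]\leq\bar\delta(n)$ for all $P\in\cP$. The finite-sample correction of \citet{bortolotti} is one choice, and Lemma~\ref{lem:basic}(a) provides a cruder one. With $\delta=\bar\delta(n)$, the threshold $\tad$ is valid on $\cP$, by their Theorem~2. Under Assumption~\ref{ass:diag}, its over-coverage is $\mathcal{O}(1/\sqrt n)$ uniformly on $\cP$, by Lemma~\ref{lem:basic}(d).

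\subsection{Optimistic Rules}

For $\mu\geq0$, define the distributions with conservative noise and margin $\mu$:
\[
\cP(\mu)=\big\{P\in\cP:\ \Delta\geq0\text{ on }[0,1],\ \text{ and }\ \Delta(t)\geq\mu\text{ whenever }|\tF(t)-q|\leq n^{-1/2}\big\}.
\]
Let $\cPd(\mu)$ be the subset on which the dominance condition holds. The distributions used in our lower bounds satisfy the margin on a fixed neighborhood of the quantile, so those bounds also hold with the wider window of \citet{bortolotti}.

\begin{definition}
A rule is \emph{valid} on a class of distributions if $\cov_P(\hat C)\geq q$ for every $P$ in the class. It is \emph{$\beta$-optimistic} on the class if $\PP[\hat C\not\subseteq\Cstd]\leq\beta$ for every $P$ in the class. The \emph{price of optimism} is
\[
\mathcal{E}_n(\mu,\beta)=\inf_{\hat C}\ \sup_{P\in\cP(\mu)}\ \{\cov_P(\hat C)-q\},
\]
where the infimum is over all rules that are valid and $\beta$-optimistic on $\cP(\mu)$.
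\end{definition}

The standard method always qualifies, but its over-coverage does not vanish as $n$ grows.

\section{Coverage of the Existing Optimistic Rule}

We begin by showing that some margin is needed for Adaptive+. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:under}
Let $P\in\cP$ satisfy $\Delta\equiv0$. Assume that $t_\alpha$ is the only solution of $\tF(t)=q$, and that $v:=\EE[g_{t_\alpha}(X,\tY)^2]>0$. Let the correction, which may depend on the data, satisfy $\PP[\sqrt n\,\delta(n)\leq d]\to1$ for some $d<\infty$. Then, with $N$ a standard normal variable,
\[
\limsup_{n\to\infty}\sqrt n\,\big\{\cov_P(\hat C^+)-q\big\}\leq-\EE\big[(\sqrt v\,N-d)_+\big]<0 .
\]
For every $T$ satisfying Assumption~\ref{ass:noise}, the class $\cPd(0)$ contains such a $P$.
\end{theorem}

The theorem applies to both the finite-sample and the asymptotic corrections of \citet{bortolotti}. It does not contradict their Proposition~A2, whose margin condition fails here.

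The situation $\Delta\equiv0$ can arise with a very informative classifier. Suppose the labels come in pairs, and the noise redraws the label uniformly within its pair with probability $\epsilon\in(0,1)$. Suppose the classifier finds the correct pair but cannot separate its members: given $Y$, the scores are independent, uniform on $[0,1/2]$ within the correct pair, and uniform on $[1/2,1]$ elsewhere. The standard sets then contain at most two of the $K$ labels. Dominance holds, $\Delta\equiv0$, and $v=\alpha q\epsilon^2/\{2(1-\epsilon)^2\}$.

There are two direct ways to restore validity: assume a margin, or enlarge the correction.

\begin{proposition}\label{prop:repair}
For every $n$ and $P\in\cP$, we have $\cov_P(\hat C^+)\geq q$ in either of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:diag} holds, $\delta=\bar\delta(n)+1/\sqrt n$, and $\Delta_\alpha(P)\geq\delta+L^2/(8\sqrt n)$.
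\item[(b)] $P\in\cP(0)$, $r_n>0$, and
$\displaystyle \delta\geq\bar\delta(n)+\frac2n+(1+M)\sqrt{\frac{1}{2n}\log\frac{2(1+M)}{\sqrt n\,r_n}}$.
\end{enumerate}
\end{proposition}

Part (a) reduces the required margin from order $\sqrt{\log n/n}$ to order $1/\sqrt n$. Part (b) needs no margin, but it adds a logarithm to the correction and is unavailable when $r_n=0$. We show next that no optimistic rule avoids these two drawbacks.

\section{Lower Bounds for Arbitrary Optimistic Rules}

\subsection{Sample Sizes at Which No Improvement Is Possible}

\begin{theorem}\label{thm:rigid}
Suppose $(n+1)\alpha$ is an integer. Let $\hat C$ be valid on $\cPd(0)$, and let $|\hat C|\leq|\Cstd|$ almost surely under every distribution in $\cPd(0)$. Then $|\hat C|=|\Cstd|$ almost surely under every $P\in\cP$.
\end{theorem}

For example, take $\alpha=0.1$ and $n=999$. A rule that is valid under dominance and always stays inside the standard set must return that set, however accurate the classifier is. Any gain at $n=1000$ is therefore paid for by the rounding term $r_n$.

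\subsection{The Critical Constant}

The size of the possible gain depends on how well the inflation can be estimated when it is zero. Let $p$ be a joint law for a set $A\subseteq[K]$ and a label $Y\in[K]$, and generate $\tY$ from $Y$ through $T$. Call $p$ \emph{feasible} if $\PP_p[Y\in A]=\PP_p[\tY\in A]=q$. With $g$ as in~\eqref{eq:g}, define
\begin{equation}\label{eq:sigma}
\sigma^2=\sigma^2(T,\alpha):=\max\big\{\EE_p[g(A,\tY)^2]:\ p\text{ feasible}\big\}.
\end{equation}
This is a linear program in $p$. Let $\bar\epsilon=1-\mathrm{tr}(T)/K>0$ be the average noise rate.

\begin{proposition}\label{prop:sigma}
We have $\bar\epsilon\sqrt{\alpha q}\leq\sigma\leq\|W-I\|_1/2$. Under the randomized response model $T_{jl}=(1-\epsilon)\I{j=l}+\epsilon/K$, with $0<\epsilon\leq1/2$ and $\alpha\leq1/2$,
\[
\sigma^2=\frac{2\alpha\epsilon^2}{(1-\epsilon)^2}\Big(1-\frac1K\Big)\Big(1-\epsilon-\frac{1-2\epsilon}{K}\Big).
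\]
\end{proposition}

\subsection{Lower Bound on Over-Coverage}

For $\gamma>0$, write $\lambda^*=\sigma\sqrt{2\gamma/n}$.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1)$. There are $\gamma_0,c>0$, depending only on $T$, $\alpha$ and $\eta$, with the following property. Suppose that
\[
\gamma_0\leq\gamma\leq n/\gamma_0\qquad\text{and}\qquad r_n+\mu+\beta\leq e^{-\gamma}/\sqrt n .
\]
Then there is a $P\in\cP(\mu)$ with $\Delta_\alpha(P)\geq(1-\eta)\lambda^*$ under which every rule that is valid and $\beta$-optimistic on $\cP(\mu)$ satisfies
\[
\PP[\hat C\neq\Cstd]\leq e^{-c\gamma}/\sqrt n
\qquad\text{and}\qquad
\cov_P(\hat C)\geq q+(1-\eta)\lambda^* .
\]
The same holds with $\cPd(\mu)$ in place of $\cP(\mu)$, if $\sigma$ is replaced by $\bar\epsilon\sqrt{\alpha q}$ in $\lambda^*$. Under the randomized response model it holds for $\cPd(\mu)$ with $\sigma$ unchanged.
\end{theorem}

The proof uses three distributions from one exponential family. Under the first, the inflation is almost zero, so a valid rule can almost never delete a label. Under the third, the inflation is about $\lambda^*$, so a valid rule deletes a label with probability $\mathcal{O}(\lambda^*)$. H\"older's inequality then shows that deletions are very rare under the distribution in between. The third distribution is needed for the constant, because it excludes rules that delete heavily on a rare event.

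\section{A Matching Upper Bound}

Adaptive+ uses one number, $\delta$, for two purposes: deciding whether to leave the standard threshold, and deciding how far to move. Algorithm~\ref{alg:gate} separates them, so that only the first decision carries the logarithm.

\begin{algorithm}[!htb]
\DontPrintSemicolon
\KwIn{Data $(X_i,\tY_i)_{i\in[n]}$, test point $X_{n+1}$, matrix $W$, level $\alpha$, gate $\lambda>0$.}
Compute $\tstd$, and compute $\tplus$ with the correction $\delta=\bar\delta(n)+1/\sqrt n$.\;
If $\hat\Delta(\tstd)\geq\lambda$, the gate is \emph{open}: set $\tg=\tplus$.\;
Otherwise the gate is \emph{closed}: set $\tg=\tstd$.\;
\KwOut{The prediction set $\Cg=\mathcal{C}(X_{n+1},\tg)$, which is contained in $\Cstd$.}
\caption{Gated optimistic calibration}\label{alg:gate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:diag} holds, and fix $\eta\in(0,1)$. There are $\gamma_0,C>0$, depending only on $T$, $\alpha$, $\eta$ and the sequence $\bar\delta$, with the following property. If $\gamma_0\leq\gamma\leq n/\gamma_0$, then Algorithm~\ref{alg:gate} with $\lambda=(1+\eta)\lambda^*$ satisfies:
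\begin{enumerate}
\item[(i)] For all $\mu\geq0$ and $P\in\cP(\mu)$,
\[
\cov_P(\Cg)\geq q+\min\Big\{0,\ r_n+\frac\mu4-\frac{\alpha e^{-\gamma}}{4\sqrt n}\Big\}.
\]
In particular, $\Cg$ is valid on $\cP(\mu)$ if $r_n+\mu\geq e^{-\gamma}/\sqrt n$.
\item[(ii)] For all $P\in\cP$, we have $\cov_P(\Cg)\leq q+(1+\eta)\lambda^*+C/\sqrt n$.
\item[(iii)] For all $P\in\cP$ with $\Delta_\alpha(P)\geq(1+2\eta)\lambda^*$, we have $\cov_P(\Cg)\leq q+C/\sqrt n$.
\end{enumerate}
\end{theorem}

The difficult case in (i) occurs when the inflation is almost zero at the quantile but large nearby. The gate may then open, correctly, on the rare samples for which $\tstd$ is atypical, and the coverage lost on those samples need not be small compared with $r_n$. We show that this loss is repaid by slightly less atypical samples. These are much more likely, and they have positive inflation while the gate stays closed.

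Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the price of optimism.

\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{ass:diag} holds, and let $\gamma_n=-\log\{\sqrt n(r_n+\mu_n+\beta_n)\}$. Along any sequence of sample sizes with $\gamma_n\to\infty$ and $\gamma_n/n\to0$,
\[
\mathcal{E}_n(\mu_n,\beta_n)=(\sigma+o(1))\sqrt{2\gamma_n/n}.
\]
In particular, if $\alpha$ is rational, then along the $n$ for which $(n+1)\alpha$ is not an integer,
\[
\mathcal{E}_n(0,0)=(\sigma+o(1))\sqrt{\log n/n}.
\]
\end{corollary}

This settles how far the order of the margin in Proposition~A2 of \citet{bortolotti} can be reduced. Under Assumption~\ref{ass:diag}, conservative noise with a margin $c/\sqrt n$, for any fixed $c>0$, is enough to obtain exact validity and over-coverage $\mathcal{O}(1/\sqrt n)$ for large $n$. To see this, apply Theorem~\ref{thm:upper} with the constant $\gamma=\max\{\gamma_0,\log(1/c)\}$. With a margin $o(1/\sqrt n)$, Theorem~\ref{thm:lower} shows that no optimistic rule has both properties, even if it may leave the standard set with probability $o(1/\sqrt n)$.

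\section{Discussion}

Under conservative label noise, a rule cannot be valid, over-cover by $\mathcal{O}(1/\sqrt n)$, and always stay inside the standard set. Under Assumption~\ref{ass:diag}, any two of these properties are attainable, by the adaptive method, the standard method, and Adaptive+.

These results concern exact guarantees, and their numerical effect is small when the noise is mild. For randomized response with $K=4$, $\epsilon=0.2$ and $\alpha=0.1$, Proposition~\ref{prop:sigma} gives $\sigma\approx0.078$. With the usual corrections, the deficit exhibited in Theorem~\ref{thm:under} is then far too small to detect, which agrees with the experiments of \citet{bortolotti}. We have not made $\gamma_0$ explicit, and it may be large. Proposition~\ref{prop:repair} gives fully explicit guarantees, with larger constants.

Several questions remain open. On the dominance class we identify the exact constant only for randomized response; for other matrices with positive diagonal our bounds match in order. Our asymptotics keep $K$ and $T$ fixed. Finally, we have required the rule to be no larger than the standard method on all or most samples. Requiring this only of the expected set size is a weaker constraint, to which our lower bounds do not apply.

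\appendix
\setcounter{equation}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Mathematical Proofs}\label{app:proofs}

The letter $C$ denotes constants that do not depend on $n$, $\gamma$, $\mu$, $\beta$, the distribution $P$, or the rule. In Appendices~\ref{app:lower} and~\ref{app:upper}, $o(1)$ denotes a quantity that tends to zero as $\gamma_0\to\infty$, uniformly in those same variables, subject to $\gamma_0\leq\gamma\leq n/\gamma_0$. In this limit $\gamma\to\infty$, $n\to\infty$ and $\gamma/n\to0$.

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form given by \citet{massart}: an empirical distribution function of $n$ i.i.d.\ variables deviates from its mean by more than $x$ in the supremum norm with probability at most $2e^{-2nx^2}$.

\subsection{Auxiliary Lemmas}

Write $\Xi=\sup_t(\hat F_0-F)(t)$, $\bar\Xi=\sup_t|\hat F_0-F|(t)$, and $Q=U-q+\Xi$. Since $\hat F_0(1)=F(1)=1$, we have $\Xi\geq0$. Note also that $q\leq m/n\leq q+2/n$.

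\begin{lemma}\label{lem:basic}
The following hold for every $P\in\cP$ and every $\delta\geq0$.
\begin{enumerate}
\item[(a)] $\EE[(U-q)^2]\leq1/(2n)$ and $\EE[\bar\Xi]\leq\sqrt{\pi/(2n)}\sum_{k,l}|W_{kl}|$.
\item[(b)] $F(\tplus)\geq\min\{F(\tstd),\,q+\delta-\Xi\}$. If $\Delta\geq0$, then $F(\tplus)\geq U-(Q-\delta)_+$.
\item[(c)] For $x\geq0$, $\ \EE\big[(Q-\bar\delta(n)-2/n-(1+M)x)_+\big]\leq2(1+M)e^{-2nx^2}/\sqrt n$.
\item[(d)] Under Assumption~\ref{ass:diag}, $\Delta=D\circ\tF$ for a function $D$ on $[0,1]$ such that both $D(u)$ and $u+D(u)$ are $L$-Lipschitz. Moreover, $\EE[(F(\tad)-q-\delta)_+]\leq C/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The variance of $U$ is at most $1/\{4(n+2)\}$, and its squared bias is $r_n^2\leq(n+1)^{-2}\leq1/(4n)$. Next, $\hat F_0=\sum_{k,l}W_{kl}\hat G_{kl}$ on $[0,1]$, where $\hat G_{kl}$ is the empirical distribution function of the variable that equals $\hat s(X,k)$ if $\tY=l$ and equals $2$ otherwise. Apply the DKW inequality to each term and integrate the tail.

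(b) If $\tplus<\tstd$, then $\hat F_0(\tplus)\geq q+\delta$, so $F(\tplus)\geq q+\delta-\Xi$. If $\Delta\geq0$, then $F(\tstd)\geq U$, and $\min\{U,q+\delta-\Xi\}=U-(Q-\delta)_+$.

(c) The event $U>u$ means that fewer than $m$ of $n$ independent uniform variables lie in $[0,u]$. Hoeffding's inequality therefore gives $\PP[U>q+2/n+x]\leq e^{-2nx^2}$. Each column of $W$ sums to one and has $\ell_1$ norm at most $M$, so $\sum_{k\in A}W_{kj}\in[(1-M)/2,(1+M)/2]$. Hence changing one observation changes $\Xi$ by at most $M/n$, and the bounded differences inequality gives $\PP[\Xi>\bar\delta(n)+Mx]\leq e^{-2nx^2}$. Thus
\[
\PP[Q>\bar\delta(n)+2/n+(1+M)x]\leq2e^{-2nx^2}.
\]
Integrate this bound, using $\int_x^\infty e^{-2ny^2}dy\leq e^{-2nx^2}\sqrt{\pi/(8n)}$.

(d) For every interval $B$,
\[
\PP[\hat s(X,\tY)\in B]\geq\PP[\hat s(X,Y)\in B,\ \tY=Y]\geq\PP[\hat s(X,Y)\in B]/L .
\]
Since $\tF$ maps $[0,1]$ onto $[0,1]$, it follows that $F=H\circ\tF$ for a nondecreasing $L$-Lipschitz function $H$. The slopes of $D(u)=H(u)-u$ lie in $[-1,L-1]$, and $L\geq1$.

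Set $S_{(0)}=0$ and $S_{(n+1)}=1$, and let $i$ be the index with $\tad=S_{(i)}$. By minimality of $i$, we have $F(S_{(i-1)})\leq q+\delta+\bar\Xi$. Hence $F(\tad)\leq q+\delta+\bar\Xi+L\Gamma$, where $\Gamma$ is the largest spacing of the uniform variables $\tF(S_1),\dots,\tF(S_n)$. Each of the $n+1$ spacings has second moment $2/\{(n+1)(n+2)\}$, so $\EE[\Gamma]\leq\sqrt{2/n}$. Now use (a).
\end{proof}

Our examples come from the following family. Given a law $p$ of $(A,Y)$, draw an independent $V$ uniformly from $(0,1)$, and set
\begin{equation}\label{eq:family}
\hat s(X,k)=qV\ \text{ if }k\in A,\qquad \hat s(X,k)=q+\alpha V\ \text{ if }k\notin A .
\end{equation}
Denote the resulting law of $(X,Y)$ by $P[p]\in\cP$. The vector $X$ determines $(A,V)$, and conversely. The functions $F$, $\tF$ and $\Delta_{kl}$ are linear on $[0,q]$ and on $[q,1]$, and $\mathcal{C}(X,q)=A$. With $\chi(t)=\min\{t/q,(1-t)/\alpha\}$, we therefore have
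\begin{equation}\label{eq:tent}
\Delta(t)=\chi(t)\,\EE_p[g(A,\tY)],\qquad
\Delta_{kl}(t)=\chi(t)\big\{\PP_p[k\in A,Y=k]-\PP_p[l\in A,Y=k]\big\}.
\end{equation}
If $p$ is feasible, then $F(t)=\tF(t)=t$ and $\EE_p[g]=0$.

Let $p^\circ$ be the law under which $Y$ is uniform and, independently of $Y$, the labels belong to $A$ independently with probability $q$. It is feasible and has full support. By~\eqref{eq:tent}, $P[p^\circ]\in\cPd(0)$. Put $\xi=\I{Y\in A}-q$. Since $\EE[g(A,\tY)\mid A,Y]=\I{Y\in A}-\sum_{j\in A}T_{jY}$,
\begin{equation}\label{eq:xi}
\EE_{p^\circ}[\xi]=0,\qquad \EE_{p^\circ}[\xi^2]=\alpha q,\qquad \EE_{p^\circ}[g\,\xi]=\alpha q\,(1-\EE[T_{YY}])=\alpha q\,\bar\epsilon .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
By~\eqref{eq:xi} and the Cauchy--Schwarz inequality, $\sigma^2\geq\EE_{p^\circ}[g^2]\geq\alpha q\bar\epsilon^2$. The columns of $W-I$ sum to zero, so $|g|\leq\|W-I\|_1/2$.

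Under randomized response, put $\rho=|A|/K$. Then $g(A,j)=\frac{\epsilon}{1-\epsilon}(\I{j\in A}-\rho)$, and feasibility means $\PP[Y\in A]=\EE[\rho]=q$. Let $z=|\I{Y\in A}-\rho|$, so that $z\leq1-1/K$ and $z(1-z)=\rho(1-\rho)$. Then
\[
\EE\big[(\I{\tY\in A}-\rho)^2\mid A,Y\big]=(1-\epsilon)z^2+\epsilon z(1-z)\leq z\big\{\epsilon+(1-2\epsilon)(1-1/K)\big\}.
\]
Since $\I{Y\in A}-\rho$ has mean zero, $\EE[z]=2\EE[\rho\,\I{Y\notin A}]\leq2\alpha(1-1/K)$. This proves that $\sigma^2$ is at most the stated value. Equality holds if $A$ equals $\{Y\}$, $[K]\setminus\{Y\}$ or $[K]$, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. This law is feasible.
\end{proof}

\subsection{Coverage of the Existing Optimistic Rule}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Since $F=\tF$, we have $\cov_P(\hat C^+)=q+r_n-\EE[R]$, where $R=U-\tF(\tplus)\geq0$. Fix $x>y>0$ and let $i=m-\lceil x\sqrt n\rceil$. Then, in probability, $S_{(i)}\to t_\alpha$ and $\sqrt n\{U-\tF(S_{(i)})\}\to x$.

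The process $\sqrt n\,\hat\Delta$ is a finite linear combination of the centered empirical processes of the $\hat G_{kl}$, whose means are continuous on $[0,1]$. By Donsker's theorem it is asymptotically equicontinuous. Hence $\sqrt n\,\hat\Delta(S_{(i)})$ converges in distribution to $\sqrt v\,N$.

If $\hat\Delta(S_{(i)})\geq\delta+\lceil x\sqrt n\rceil/n$, then $\hat F_0(S_{(i)})\geq m/n+\delta\geq q+\delta$, and so $\tplus\leq S_{(i)}$. Therefore
\[
\liminf_{n\to\infty}\PP[\sqrt n\,R>y]\geq\PP[\sqrt v\,N>d+x].
\]
Let $x\downarrow y$, integrate over $y>0$, and apply Fatou's lemma. This gives $\liminf\sqrt n\,\EE[R]\geq\EE[(\sqrt vN-d)_+]$, which proves the bound because $\sqrt n\,r_n\to0$. Finally, $P[p^\circ]$ satisfies all the hypotheses, with $v\geq\alpha q\bar\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
(a) By Lemma~\ref{lem:basic}(b) and $\Xi\geq0$,
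\[
F(\tplus)\geq q+\delta-\Xi-\big(q+\delta-F(\tstd)\big)_+ .
\]
By Lemma~\ref{lem:basic}(d),
\begin{equation}\label{eq:lip}
F(\tstd)\geq q+\Delta_\alpha(P)-L|U-q| .
\end{equation}
Let $y=L^2/(8\sqrt n)$. Using $(x-y)_+\leq x^2/(4y)$ and Lemma~\ref{lem:basic}(a),
\[
\EE\big[(q+\delta-F(\tstd))_+\big]\leq\EE\big[(L|U-q|-y)_+\big]\leq\frac{L^2}{8ny}=\frac1{\sqrt n}.
\]
Thus $\EE[F(\tplus)]\geq q+\delta-\bar\delta(n)-1/\sqrt n=q$.

(b) By Lemma~\ref{lem:basic}(b), the coverage is at least $q+r_n-\EE[(Q-\delta)_+]$. By Lemma~\ref{lem:basic}(c) and the choice of $\delta$, the last expectation is at most $r_n$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Optimistic Rules}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Fix $P\in\cP$. Define $P_0$ as follows: draw $X$ from $P$, apply a uniformly random cyclic shift to its $K$ coordinates, and draw $Y$ uniformly and independently. Under $P_0$ all scores have the same continuous law and are independent of $Y$. Hence every $\Delta_{kl}$ vanishes, and $P_0\in\cPd(0)$. Since $r_n=0$, \eqref{eq:std} gives $\cov_{P_0}(\Cstd)=q$.

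Under $P_0$, the coverage of any rule equals its expected size divided by $K$. Validity therefore gives $\EE|\hat C|\geq Kq=\EE|\Cstd|$. Since $|\hat C|\leq|\Cstd|$, the two sizes agree almost surely under $P_0$.

The law of $X$ under $P$ is at most $K$ times its law under $P_0$. Also, under $P$ we have $\PP[\tY=j\mid X]\leq\sum_lT_{jl}$, which is $K$ times the same conditional probability under $P_0$. So the law of $(X,\tY)$ under $P$ is absolutely continuous with respect to its law under $P_0$. The same is true of the product laws, and the sizes therefore agree almost surely under $P$.
\end{proof}

For Theorem~\ref{thm:lower}, fix a feasible $p$ with full support. Let $\tilde p(A,j)=\sum_lT_{jl}\,p(A,l)$ be the law of $(A,\tY)$. Fix a function $h(A,j)$ with
\[
\EE_{\tilde p}[h]=0,\qquad \EE_{\tilde p}[h^2]=1,\qquad \kappa:=\EE_{\tilde p}[gh]>0 .
\]
We tilt the noisy law and then undo the noise:
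\[
\Lambda(\theta)=\log\EE_{\tilde p}[e^{\theta h}],\qquad
\tilde p_\theta=e^{\theta h-\Lambda(\theta)}\,\tilde p,\qquad
p_\theta(A,l)=\sum_jW_{lj}\,\tilde p_\theta(A,j).
\]
The entries of $p_\theta$ sum to one and converge to those of $p$ as $\theta\to0$. For small $\theta$, therefore, $p_\theta$ is a probability law whose entries are bounded away from zero, and its noisy version is $\tilde p_\theta$. Write $P_\theta=P[p_\theta]$. In the next lemma, constants may also depend on $p$, $h$ and $u$.

\begin{lemma}\label{lem:three}
Fix $u\in(0,1)$. Suppose $\gamma_0\leq\gamma\leq n/\gamma_0$ and $r_n+\mu+\beta\leq e^{-\gamma}/\sqrt n$, with $\gamma_0$ large enough. Let
\[
\theta_0=4\mu/\kappa,\qquad \theta_2=\sqrt{2\gamma/n},\qquad \theta_1=(1-u)\theta_0+u\theta_2 .
\]
Then $P_{\theta_0},P_{\theta_1},P_{\theta_2}\in\cP(\mu)$. Both $\Delta_\alpha(P_{\theta_1})$ and $\cov_{P_{\theta_1}}(\Cstd)-q$ equal $(u\kappa+o(1))\sqrt{2\gamma/n}$. Every rule that is valid and $\beta$-optimistic on these three distributions satisfies
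\[
\PP_{\theta_1}[\hat C\neq\Cstd]\leq e^{-(1-u)^2\gamma/2}/\sqrt n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We have $\theta_2=o(1)$, $\theta_0=o(\theta_2)$ and $r_n=o(\theta_2)$. By~\eqref{eq:tent}, the inflation under $P_\theta$ is
\[
\Delta(t)=\chi(t)\{\kappa\theta+\mathcal{O}(\theta^2)\}.
\]
For $\theta\in[\theta_0,\theta_2]$, this is nonnegative everywhere and at least $\mu$ wherever $\chi\geq1/2$. Also $\sup_t|\tF(t)-t|=\mathcal{O}(\theta)$. It follows that $P_\theta\in\cP(\mu)$. It follows too that $\chi(t_\alpha)=1-o(1)$ and, by Lemma~\ref{lem:basic}(a), that $\EE[\chi(\tstd)]=1-o(1)$. Together with~\eqref{eq:std}, this gives the two expansions.

Let $E=\{\Cstd\not\subseteq\hat C\}$ be the event that the rule deletes a label, and let $R(\theta)=\PP_\theta[E]$. Given everything that the rule observes, each value of $Y_{n+1}$ has probability at least some constant $c_0>0$. Hence, for $\theta\in\{\theta_0,\theta_2\}$,
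\[
c_0R(\theta)-\beta\leq\cov_{P_\theta}(\Cstd)-\cov_{P_\theta}(\hat C)\leq r_n+C\theta,
\]
where the second inequality uses validity and~\eqref{eq:std}. Therefore
\begin{equation}\label{eq:ends}
\sqrt n\,R(\theta_0)\leq Ce^{-\gamma},\qquad \sqrt n\,R(\theta_2)\leq C\sqrt\gamma .
\end{equation}

The event $E$ is determined by $(A_i,V_i,\tY_i)_{i\in[n+1]}$ and the randomness of the rule. Writing $\EE_0$ for expectation at $\theta=0$, we have
\[
R(\theta)\,e^{(n+1)\Lambda(\theta)}=\EE_0\Big[\I{E}\exp\Big(\theta\sum_{i=1}^{n+1}h(A_i,\tY_i)\Big)\Big].
\]
H\"older's inequality gives
\[
R(\theta_1)\leq R(\theta_0)^{1-u}R(\theta_2)^{u}\exp\big\{(n+1)\big[(1-u)\Lambda(\theta_0)+u\Lambda(\theta_2)-\Lambda(\theta_1)\big]\big\}.
\]
On $[0,\theta_2]$ we have $\Lambda''=1+o(1)$. The term in square brackets is thus at most $(1+o(1))\,u(1-u)\theta_2^2/2$, and the exponent is at most $\{u(1-u)+o(1)\}\gamma$. Combining this with~\eqref{eq:ends},
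\[
\sqrt n\,R(\theta_1)\leq C\sqrt\gamma\,\exp\big\{-(1-u)\gamma+u(1-u)\gamma+o(\gamma)\big\}=\exp\big\{-(1-u)^2\gamma+o(\gamma)\big\}.
\]
Finally, $\PP_{\theta_1}[\hat C\neq\Cstd]\leq R(\theta_1)+\beta$, and $\beta\leq e^{-\gamma}/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $P=P_{\theta_1}$ in Lemma~\ref{lem:three}, with $u$ close to one. The coverages of $\hat C$ and $\Cstd$ differ by at most $\PP[\hat C\neq\Cstd]=o(\sqrt{\gamma/n})$. It remains to choose $p$ and $h$ so that $\kappa$ is large enough, and to verify dominance where it is claimed.

\emph{The class $\cP(\mu)$.} Let $p^*$ attain the maximum in~\eqref{eq:sigma}, and let $p=(1-\omega)p^*+\omega p^\circ$ with $\omega\in(0,1)$. This law is feasible and has full support. Take $h=g/\EE_p[g^2]^{1/2}$. Then $\kappa=\EE_p[g^2]^{1/2}\geq\sqrt{1-\omega}\,\sigma$. Choose $u$ and $\omega$ with $u\sqrt{1-\omega}>1-\eta$.

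\emph{The class $\cPd(\mu)$, under randomized response.} Here $T$, $W$ and $g$ are invariant under relabeling of $[K]$. By averaging over relabelings, we may take $p^*$ to be invariant. Then each $p_\theta$ is invariant, so the functions $\Delta_{kl}$, $k\neq l$, all coincide. By~\eqref{eq:gaps} they have the sign of $\Delta$. Hence the three distributions lie in $\cPd(\mu)$.

\emph{The class $\cPd(\mu)$, for general $T$.} Take $p=p^\circ$. Let $h_0=\EE_{p^\circ}[\xi\mid A,\tY]$ and $\nu=\EE_{p^\circ}[h_0^2]^{1/2}$. By~\eqref{eq:xi}, $\EE[gh_0]=\alpha q\bar\epsilon$ and $0<\nu\leq\sqrt{\alpha q}$. So $h=h_0/\nu$ gives $\kappa\geq\bar\epsilon\sqrt{\alpha q}$. Since $\tilde p(A,j)h_0(A,j)=\sum_lT_{jl}\,p^\circ(A,l)\xi(A,l)$, we have $p_\theta=p^\circ(1+\theta\xi/\nu)+\mathcal{O}(\theta^2)$. By~\eqref{eq:tent}, for $k\neq l$,
\[
\Delta_{kl}(t)=\chi(t)\Big\{\frac{\alpha q}{K\nu}\,\theta+\mathcal{O}(\theta^2)\Big\},
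\]
which is nonnegative for small $\theta\geq0$. Hence the three distributions again lie in $\cPd(\mu)$.
\end{proof}

\subsection{A Matching Upper Bound}\label{app:upper}

Throughout this subsection, $\lambda=(1+\eta)\lambda^*$, $a=\eta\lambda^*/4$ and $b=\sqrt{\gamma/n}$. The ratio $a/b$ is a positive constant, $b=o(1)$, and $\sqrt n\,b\to\infty$. We first bound the probability that the gate opens although the inflation at the standard threshold is small.

\begin{lemma}\label{lem:gate}
If $\gamma_0\leq\gamma\leq n/\gamma_0$ with $\gamma_0$ large enough, then for every $P\in\cP(0)$,
\[
\PP\big[\hat\Delta(\tstd)\geq\lambda,\ \Delta(\tstd)\leq2a\big]\leq e^{-(1+\eta/2)\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Since $|U-q|\leq2/n+\sup_t|\hat F-\tF|(t)$ and $2/n\leq b$, the DKW inequality gives $\PP[|U-q|>2b]\leq2e^{-2\gamma}$. It remains to consider thresholds in
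\[
\mathcal{T}=\{t:\ |\tF(t)-q|\leq2b,\ \Delta(t)\leq2a\}.
\]
For $t\in\mathcal{T}$, the law of $(\mathcal{C}(X,t),Y)$ satisfies both feasibility constraints up to an error of at most $2a+2b=o(1)$. The laws of $(A,Y)$ form a compact set, on which the objective and constraints of~\eqref{eq:sigma} are continuous. Hence $\EE[g_t^2]\leq\sigma^2+o(1)$, uniformly over $P$ and $t\in\mathcal{T}$.

Let $B=\max|g|$, $Z_i=(X_i,\tY_i)$ and $N_t=\sum_{i<n}\I{S_i\leq t}$. Almost surely, exactly one observation has rank $m$. By symmetry, and by conditioning on $Z_n$,
\begin{equation}\label{eq:rank}
\PP\big[\hat\Delta(\tstd)\geq\lambda,\ \tstd\in\mathcal{T}\big]
\leq n\int_{\mathcal{T}}\PP\Big[N_t=m-1,\ \sum_{i<n}g_t(Z_i)\geq n\lambda-B\Big]\,d\tF(t).
\end{equation}
Set $\theta=\lambda^*/\sigma^2=o(1)$ and $\varphi_t=\EE[e^{\theta g_t}]$. The integrand is at most
\[
e^{-\theta(n\lambda-B)}\,\varphi_t^{\,n-1}\,\PP'[N_t=m-1],
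\]
where, under $\PP'$, the $Z_i$ are i.i.d.\ with density $e^{\theta g_t}/\varphi_t$ relative to their original law. Under $\PP'$, the count $N_t$ is binomial with $n-1$ trials and success probability $q+o(1)$. So $\PP'[N_t=m-1]\leq C/\sqrt n$.

From $e^x\leq1+x+x^2e^{|x|}/2$ and $\EE[g_t]=\Delta(t)\leq2a$, we obtain $\log\varphi_t\leq2a\theta+(1+o(1))\theta^2\sigma^2/2$. Since $n\theta\lambda^*=n\theta^2\sigma^2=2\gamma$,
\[
-\theta(n\lambda-B)+(n-1)\log\varphi_t\leq-2(1+\eta)\gamma+\eta\gamma+(1+o(1))\gamma=-(1+\eta-o(1))\gamma .
\]
The set $\mathcal{T}$ has $\tF$-measure at most $4b$. So~\eqref{eq:rank} is at most $C\sqrt\gamma\,e^{-(1+\eta-o(1))\gamma}$. Adding $2e^{-2\gamma}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $D$ be as in Lemma~\ref{lem:basic}(d), so that $\Delta(\tstd)=D(U)$ and $\Delta_\alpha(P)=D(q)$. Let $O$ be the event that the gate is open.

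\emph{Part (i), when $D(q)>a$.} For large $\gamma_0$ we have $a\geq\delta+L^2/(8\sqrt n)$. Since $\tg\geq\tplus$, Proposition~\ref{prop:repair}(a) gives $\cov_P(\Cg)\geq q$.

\emph{Part (i), when $D(q)\leq a$.} Let $J=[u_-,u_+]$ be the largest subinterval of $[0,1]$ that contains $q$ and on which $D\leq2a$. Put $w=a/L$. For large $\gamma_0$, the Lipschitz property gives $[q-w,q+w]\subseteq J$. Let $O_J=O\cap\{U\in J\}$. By Lemma~\ref{lem:gate}, $\PP[O_J]\leq e^{-(1+\eta/2)\gamma}$.

When the gate is closed, $F(\tg)-U=D(U)\geq0$. When it is open, $F(\tg)-U\geq-Q_+$ by Lemma~\ref{lem:basic}(b). Put $b'=(M+2)b$, and note that $Q_+\leq b'+(Q-b')_+$. We obtain
\begin{equation}\label{eq:balance}
F(\tg)-U\ \geq\ D(U)\,\I{U\in J}-b'\,\I{U\notin J}-(2a+b')\,\I{O_J}-(Q-b')_+ .
\end{equation}
For large $\gamma_0$ we have $\bar\delta(n)+2/n\leq b$. By Lemma~\ref{lem:basic}(c) with $x=b$, the expected loss from the last two terms of~\eqref{eq:balance} is at most
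\begin{equation}\label{eq:small}
\frac{C\sqrt\gamma\,e^{-(1+\eta/2)\gamma}+2(1+M)e^{-2\gamma}}{\sqrt n}\leq\frac{\alpha e^{-\gamma}}{4\sqrt n}.
\end{equation}

We now show that the first term of~\eqref{eq:balance} pays for the second. Suppose $u_+<1$; otherwise $\PP[U>u_+]=0$. Then $D(u_+)=2a$, so $D\geq a$ on $[u_+-w,u_+]$, and $u_+-w\geq q$. The density of $U$ is log-concave, and hence so is its survival function. Consequently $\PP[U>x+w]/\PP[U>x]$ is nonincreasing in $x$, and
\[
\frac{\PP[U>u_+]}{\PP[U>u_+-w]}\leq\frac{\PP[U>q+w]}{\PP[U>q]}=o(1).
\]
The last step holds because $\PP[U>q+w]\leq1/(2nw^2)=o(1)$ by Lemma~\ref{lem:basic}(a), while $\PP[U>q]\to1/2$ by asymptotic normality of the uniform sample quantile. Rearranging gives
\[
\PP[U>u_+]\leq o(1)\,\PP[u_+-w<U\leq u_+]\leq\frac{o(1)}{a}\,\EE\big[D(U)\I{U\in J}\big].
\]
The same argument, applied to the distribution function of $U$, bounds $\PP[U<u_-]$. Since $b'/a$ is a constant, for large $\gamma_0$ we have
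\begin{equation}\label{eq:repay}
b'\,\PP[U\notin J]\leq\tfrac12\,\EE\big[D(U)\I{U\in J}\big].
\end{equation}

Finally, $w\geq n^{-1/2}$ for large $\gamma_0$. The margin condition and Lemma~\ref{lem:basic}(a) then give
\[
\EE\big[D(U)\I{U\in J}\big]\geq\mu\,\PP[|U-q|\leq n^{-1/2}]\geq\mu/2 .
\]
Take expectations in~\eqref{eq:balance}, and use~\eqref{eq:small}, \eqref{eq:repay} and $\EE[U]=q+r_n$. The result is
\[
\cov_P(\Cg)\geq q+r_n+\frac\mu4-\frac{\alpha e^{-\gamma}}{4\sqrt n}.
\]

\emph{Parts (ii) and (iii).} When the gate is closed,
\begin{equation}\label{eq:closed}
F(\tstd)\leq\hat F_0(\tstd)+\bar\Xi<q+2/n+\lambda+\bar\Xi .
\end{equation}
When it is open, $F(\tg)\leq F(\tad)$. By Lemma~\ref{lem:basic}(a) and (d), and because $\delta=\mathcal{O}(1/\sqrt n)$,
\[
\cov_P(\Cg)\leq q+\lambda\,\PP[O^c]+C/\sqrt n .
\]
This proves (ii). If $\Delta_\alpha(P)\geq(1+2\eta)\lambda^*$, then~\eqref{eq:lip} and~\eqref{eq:closed} show that a closed gate requires $L|U-q|+\bar\Xi+2/n>\eta\lambda^*$. By Markov's inequality and Lemma~\ref{lem:basic}(a), $\lambda\,\PP[O^c]\leq C/\sqrt n$. This proves (iii).
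\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Fix $\eta\in(0,1)$ and take $\gamma=\gamma_n$. For large $n$, Theorem~\ref{thm:lower} gives $\mathcal{E}_n(\mu_n,\beta_n)\geq(1-\eta)\lambda^*$.

For the upper bound, consider the rule that reports $[K]$ with probability $\beta_n$ and $\Cg$ otherwise. It is $\beta_n$-optimistic, and its coverage is
\[
q+\alpha\beta_n+(1-\beta_n)\{\cov_P(\Cg)-q\}.
\]
This is at least $q$ if $\cov_P(\Cg)\geq q$. Otherwise, by Theorem~\ref{thm:upper}(i), it is at least
\[
q+\alpha\beta_n+r_n+\frac{\mu_n}{4}-\frac\alpha4(r_n+\mu_n+\beta_n)\geq q .
\]
So the rule is valid on $\cP(\mu_n)$. By Theorem~\ref{thm:upper}(ii), its over-coverage is at most $\beta_n+(1+\eta)\lambda^*+C/\sqrt n=(1+\eta+o(1))\lambda^*$. Letting $\eta\downarrow0$ proves the first claim.

If $\alpha$ is rational with denominator $N_0$ and $(n+1)\alpha$ is not an integer, then $1/N_0\leq(n+1)r_n<1$. With $\mu_n=\beta_n=0$, this gives $\gamma_n=\frac12\log n+\mathcal{O}(1)$, and the second claim follows.
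\end{proof}

\end{document}
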